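\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=\upshape(\roman*)}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bX}{\mathbf{X}}
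\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\id}{id}

\title{On rounding the projective and tracial ranks\\ to quantum colorings with a $\log^*$ loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a graph of projective rank $\lambda$ has quantum chromatic number $O(\lambda\log^*\lambda)$, and that a graph of tracial rank $\lambda$ has commuting quantum chromatic number $O(\lambda\log^*\lambda)$. The constants do not depend on the size of the graph. Since the ranks are lower bounds on these chromatic numbers, the estimates are optimal up to the iterated logarithm $\log^*\lambda$. The proof corrects an incomplete coloring in rounds, each of which uses $O(\lambda)$ new colors and adds one exponential to the accuracy. It combines free averaging with orthonormal bases obtained from Riemann surfaces whose monodromy is an expander.

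As consequences, the projective rank and the tracial rank of the complement are the largest elements of the quantum and commuting quantum asymptotic spectra of graphs. The corresponding Shannon capacities are the regularized projective and tracial packing numbers.
\end{abstract}

\section{Introduction}
\subsection{Chromatic number from nonlocal games}
In the $m$-coloring game on a graph $G$, a referee gives a vertex $g_A$ to Alice and a vertex $g_B$ to Bob. Without communicating, they must name colors $c_A,c_B\in[m]$ such that
\begin{itemize}
\item $c_A=c_B$ when $g_A=g_B$;
\item $c_A\neq c_B$ when $g_A$ and $g_B$ are adjacent.
\end{itemize}
Classical players can always win exactly when $m\geq\chi(G)$. The least $m$ that suffices with finite-dimensional entanglement is the quantum chromatic number $\chi_q(G)$~\cite{CMN}. The least $m$ that suffices in the commuting-operator model is the commuting quantum chromatic number $\chi_{qc}(G)$~\cite{PSS}. Thus $\chi_{qc}(G)\leq\chi_q(G)\leq\chi(G)$.

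\subsection{Projective rank and tracial rank: motivation and bounds}
A single color of a quantum coloring assigns projections to the vertices, orthogonal along edges. Optimizing the trace of such projections gives the projective rank $\xi_f$ of Man\v{c}inska and Roberson~\cite{MR} and, in infinite dimension, the tracial rank $\xi_{tr}$ of Paulsen, Severini, Stahlke, Todorov and Winter~\cite{PSS}. These are noncommutative versions of the fractional chromatic number $\chi_f$. They satisfy
\[
\xi_f(G)\leq\chi_q(G),\qquad \xi_{tr}(G)\leq\chi_{qc}(G),\qquad \xi_{tr}(G)\leq\xi_f(G)\leq\chi_f(G).
\]

Classically, the fractional relaxation can be rounded: Lov\'asz~\cite{Lov75} proved that $\chi(G)\leq(1+\ln|V(G)|)\chi_f(G)$. This identifies the fractional clique cover number as the largest element of Zuiddam's asymptotic spectrum of graphs~\cite{Zui}. Some dependence on $|V(G)|$ is necessary. For $n\geq2r$, the Kneser graph $K(n,r)$ has fractional chromatic number $n/r$ and chromatic number $n-2r+2$~\cite{Lov78}.

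Li and Zuiddam~\cite{LZ} introduced the quantum asymptotic spectrum. Gao, Gribling and Li~\cite{GGL} introduced its commuting quantum counterpart and showed that it contains the tracial rank of the complement and their tracial Haemers bound. The recent R\'enyi points of Mghirbi and Douglas~\cite{MD} are further elements of the quantum spectrum, again below the projective rank. By duality, the maximum over each spectrum is a regularized quantum clique cover number. To identify it, one needs to round the ranks to colorings.

Lov\'asz's argument does not carry over. One can sample independent color classes until the uncolored part is very small. Classically one then discards the bad samples, but the uncolored subspace of one vertex need not be invariant under the measurements of another.

\subsection{Rounding the ranks: known and our results}
The closest earlier results concern projections of rank one. Cameron, Montanaro, Newman, Severini and Winter~\cite{CMN} obtained quantum colorings from orthogonal representations with unimodular entries, and from real ones in dimensions $4$ and $8$. Lalonde~\cite{Lal} extended the real case to dimensions in which a Hadamard matrix exists. These colorings use at least as many colors as the dimension of the representation. The projective rank only controls the ratio of dimension to rank.

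Let $\log^*x$ be the least $j\geq1$ for which the $j$-fold binary logarithm of $x$ is at most $1$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every graph $G$ satisfies
\[
\chi_q(G)\leq C\,\xi_f(G)\log^*\xi_f(G)\qquad\text{and}\qquad \chi_{qc}(G)\leq C\,\xi_{tr}(G)\log^*\xi_{tr}(G).
\]
\end{theorem}

For instance, the quantum chromatic number of $K(n,r)$ lies between the theta bound $n/r$~\cite{Lov79} and $C(n/r)\log^*(n/r)$. So the graphs $K(3r,r)$ have bounded quantum chromatic number, although their chromatic number is $r+2$. See~\cite{Cia,CiaM} for a different approach to large gaps between $\chi_q$ and $\chi$, through reductions between constraint satisfaction problems.

Theorem~\ref{thm:main} determines the top of both spectra and gives a formula for the bottom. With a bar denoting evaluation on the complement, we obtain
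\begin{align*}
\overline{\chi}_{q,\infty}(G)&=\overline{\xi}_f(G), & \Theta_q(G)&=\lim_{n\to\infty}\alpha_p(G^{\boxtimes n})^{1/n},\\
\overline{\chi}_{qc,\infty}(G)&=\overline{\xi}_{tr}(G), & \Theta_{qc}(G)&=\lim_{n\to\infty}\alpha_{tr}(G^{\boxtimes n})^{1/n},
\end{align*}
where $\alpha_p$ and $\alpha_{tr}$ are the projective and tracial packing numbers. All of this follows from a statement about subspaces.

\begin{theorem}\label{thm:geo}
Let $k\geq2$ be an integer, and let $\cE$ be a finite set of projections in $M(d,\C)$, each of rank at least $d/k$. There are a finite-dimensional Hilbert space $\cH\neq0$ and unital $*$-homomorphisms $\pi_1,\dots,\pi_m:M(d,\C)\to B(\cH)$, with $m=O(k\log^*k)$, such that for every $E\in\cE$ there are projections
\[
P_{E,c}\leq\pi_c(E)\quad(c\in[m])\qquad\text{with}\qquad\sum_cP_{E,c}=I.
\]
The implied constant is independent of $d$ and $\cE$.
\end{theorem}

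Operationally, a sender who knows $E\in\cE$ can use a maximally entangled state and $\log k+\log\log^*k+O(1)$ bits to leave a receiver, with certainty, in a state supported on $E$. For remote preparation of normalized projections with nonzero error, see Kundu and Lalonde~\cite{KL}. We give no bound on $\dim\cH$, and we do not know whether the factor $\log^*$ can be removed from either theorem.

The difficulty is the following. Measuring $t$ independent copies of $E$ and reporting the first success leaves an uncolored part of trace about $e^{-t/k}$. Making this even polynomially small in $k$ costs order $k\log k$ colors. We instead reduce the error in $O(\log^*k)$ rounds. Each round trades an error of small trace for one of small norm, and then cancels the latter using a signed resolution of the identity that survives the loss of half of its terms. The coefficients of this resolution must be well controlled, and this is where Riemann surfaces enter. A final step absorbs the Naimark dilations needed to make the measurements projective.

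\medskip
Section~\ref{sec:pre} collects definitions and cited results. Section~\ref{sec:corr} proves the correction step, and Section~\ref{sec:signed} constructs the two signed resolutions to which it is applied. Section~\ref{sec:geo} proves Theorem~\ref{thm:geo}. Section~\ref{sec:graphs} derives Theorem~\ref{thm:main} and its consequences.

\section{Preliminaries}\label{sec:pre}
Logarithms written $\log$ are binary, and implied constants are absolute. We write $\tr$ for the normalized trace and $\Tr$ for the usual one. A POVM is a finite family of positive operators that sum to $I$. It is a PVM if they are projections, possibly zero. Hilbert spaces other than $\ell^2(\Gamma)$ are finite dimensional.

\subsection{Notation and preliminaries about graphs}
Graphs are finite, simple and nonempty. The number $\chi_{qc}(G)$ is the least $m$ for which some unital $C^*$-algebra with a tracial state contains PVMs $(P_{g,c})_{c\in[m]}$, $g\in V(G)$, with $P_{g,c}P_{g',c}=0$ for all $c$ and all adjacent $g,g'$.

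A \emph{packing} of $G$ is a family of projections $E_g$, in a unital $C^*$-algebra with a tracial state $\tau$, such that $E_gE_{g'}=0$ for adjacent $g,g'$. The tracial rank $\xi_{tr}(G)$ is the infimum of those $\lambda$ for which some packing has $\tau(E_g)=1/\lambda$ for all $g$. The tracial packing number $\alpha_{tr}(G)$ is the supremum of $\sum_g\tau(E_g)$ over all packings~\cite{AMR}. Restricting these definitions to matrix algebras gives $\chi_q$, $\xi_f$ and $\alpha_p$~\cite{MR,Rob}. The quantum independence numbers satisfy $\alpha_q\leq\alpha_p$ and $\alpha_{qc}\leq\alpha_{tr}$; see~\cite[Section 5]{GGL}.

For $t\in\{q,qc\}$, let $\Theta_t(G)$ and $\overline\chi_{t,\infty}(G)$ be the limits of $\alpha_t(G^{\boxtimes n})^{1/n}$ and $\overline\chi_t(G^{\boxtimes n})^{1/n}$, where $\boxtimes$ is the strong product. Write $G\leq_tH$ if there is a homomorphism from $\overline G$ to $\overline H$ in the model $t$. Ordinary homomorphisms are a special case. The spectrum $\bX(\cG,\leq_t)$ consists of the nonnegative graph parameters that are additive under disjoint union, multiplicative under $\boxtimes$, monotone under $\leq_t$, and equal to $1$ on $K_1$.

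\begin{theorem}[{\cite{LZ}, \cite[Section 3]{GGL}}]\label{thm:dual}
For $t\in\{q,qc\}$, the minimum of $\phi(G)$ over $\phi\in\bX(\cG,\leq_t)$ is $\Theta_t(G)$, and the maximum is $\overline\chi_{t,\infty}(G)$. Moreover, $\overline\xi_f\in\bX(\cG,\leq_q)$ and $\overline\xi_{tr}\in\bX(\cG,\leq_{qc})$.
\end{theorem}

\subsection{Notation and preliminaries about free independence}
Suppose that an algebra is free from a group of unitaries whose nontrivial elements have trace zero. By the definition of freeness, its conjugates by the elements of the group are then freely independent. We combine this with two known results.

\begin{theorem}[Voiculescu~\cite{Voi}]\label{thm:voi}
Freely independent self-adjoint elements $x_i$ of trace zero in a $C^*$-algebra with a faithful tracial state $\tau$ satisfy $\|\sum_ix_i\|\leq\max_i\|x_i\|+2(\sum_i\tau(x_i^2))^{1/2}$. In particular, if $y_1,\dots,y_n$ are free, $0\leq y_i\leq I$ and $\tau(y_i)=\mu$, then
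\[
\Big\|\sum_iy_i-n\mu I\Big\|\leq1+2\sqrt{n\mu}.
\]
\end{theorem}

\begin{theorem}[Collins and Male~\cite{ColM}]\label{thm:cm}
Let $V_1,\dots,V_s$ be independent Haar unitaries on $\C^d\otimes\C^D$. As $D\to\infty$, the norm of a fixed noncommutative polynomial in the $V_j$, their adjoints and elements of $M(d,\C)\otimes I$ converges in probability to its norm in the reduced free product of $(M(d,\C),\tr)$ with $s$ free Haar unitaries.
\end{theorem}

Hence any finite list of strict norm inequalities in the free product holds for a single choice of finite-dimensional unitaries. We often write $Y$ for $Y\otimes I$.

\subsection{Systems of projections}
\begin{definition}
A \emph{system} $\sA$ on $\cH$ assigns to each element $x$ of a finite set of \emph{inputs} a finite family of projections on $\cH$, called its \emph{cells} at $x$. The cone $\cK_x(\sA)$ consists of the sums of positive operators each of which has its range inside one cell at $x$. A \emph{signed resolution of size $\beta$} at $x$ is an identity $I=P-N$ with $P,N\in\cK_x(\sA)$ and $\|P\|\leq\beta$.
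\end{definition}

A \emph{copy} of $\sA$ is its image under a unital $*$-homomorphism $B(\cH)\to B(\cH')$ that does not depend on the input. Systems with the same inputs on the same space have an obvious union. Note that $I\in\cK_x(\sA)$ says that some POVM is supported on the cells at $x$.

\begin{lemma}\label{lem:tensor}
Let $\sD=(\sA\otimes I)\cup(I\otimes\sB)$, and fix an input $x$.
\begin{enumerate}
\item Suppose that $I=P-N+\Delta$ with $P,N\in\cK_x(\sA)$, and that $\sB$ has a signed resolution of size $\beta$. Then $\sD$ has one of size $1+\|N\|+2\beta\|\Delta\|$.
\item Suppose that $\sA$ has a signed resolution of size $\beta>1$, and that some $T\in\cK_x(\sB)$ satisfies $(1-1/\beta)I\leq T\leq I$. Then $I\in\cK_x(\sD)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A tensor product of two positive operators is in $\cK_x(\sD)$ as soon as one factor is in the cone of its own system. For (i), let $I=P'-N'$ be the resolution for $\sB$, split $\Delta$ into positive and negative parts, and expand
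\[
I\otimes I=(P-N)\otimes I+(\Delta_+-\Delta_-)\otimes(P'-N').
\]
For (ii), let $I=P-N$ be the resolution for $\sA$, so that $\|N\|\leq\beta-1$. Every factor in the following identity is positive:
\[
I\otimes I=P\otimes(I-T)+N\otimes\Big(\frac{\beta T}{\beta-1}-I\Big)+\Big(I-\frac N{\beta-1}\Big)\otimes T.\qedhere
\]
\end{proof}

\section{Correcting an error of small trace}\label{sec:corr}
We show that a POVM which is incomplete on a very small part of the space can be completed with a bounded number of auxiliary systems. The original system is used only once, so the cost will be additive under iteration.

\subsection{An approximation on a free product of cyclic groups}
Let $b\geq2$, and let $\Gamma$ be the free product of $400$ cyclic groups of order $b$, with generators $z_1,\dots,z_{400}$. Let $\Gamma_n$ be the set of products of at most $n$ powers of generators. Then $|\Gamma_n|\leq(400b)^n\leq b^{10n}$. Fix a primitive $b$th root of unity $\zeta$ and put
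\[
e_{j,i}=\frac1b\sum_{t=0}^{b-1}\zeta^{-it}z_j^t\in\C\Gamma\qquad(i\in[b]).
\]
These projections act on $\ell^2(\Gamma)$ by left multiplication. Let $\delta$ be the basis vector of the identity element. The next lemma is a variant of Powers' averaging argument~\cite{Pow}.

\begin{lemma}\label{lem:tree}
Let $n\geq1$ and $S\subseteq[b]$ with $|S|\geq b/4$. There are operators $X_+,X_-$ on $\ell^2(\Gamma_n)$ of norm at most $3$ such that $\|\delta\delta^*-X_++X_-\|\leq2^{-n}$. Each is a sum of operators $vv^*$, where $v\in\ell^2(\Gamma_n)$ satisfies $e_{j,i}v=v$ for some $j$ and some $i\in S$.
\end{lemma}
\begin{proof}
Let $p_j$ project onto the reduced words that begin with a nontrivial power of $z_j$, and put $q_j=I-p_j$. The $p_j$ are mutually orthogonal. Splitting off the initial power of $z_j$ identifies $\ell^2(\Gamma)$ with $\C^b\otimes\ran q_j$. Under this identification, $q_j$ projects onto the first coordinate of $\C^b$, and $e_{j,i}$ acts as $f_if_i^*\otimes I$ for a Fourier basis vector $f_i$.

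For an operator $Y$ on $\ell^2(\Gamma)$, let $Y_j$ be its compression to $\ran q_j$. Using the $j$th identification in the $j$th term, define
\[
\mathcal T_j(Y)=\frac b{|S|}\sum_{i\in S}f_if_i^*\otimes Y_j,\qquad \mathcal T=\frac1{400}\sum_j\mathcal T_j.
\]
The operator $M_j=\mathcal T_j(Y)-Y$ has norm at most $5\|Y\|$ and satisfies $q_jM_jq_j=0$. Hence $M_j=p_jM_j+q_jM_jp_j$. By orthogonality of the $p_j$, both $\sum_jp_jM_j$ and $\sum_jq_jM_jp_j$ have norm at most $\sqrt{400}\cdot5\|Y\|$. It follows that $\|\mathcal T-\id\|\leq1/2$.

If $Y$ is supported on $\ell^2(\Gamma_l)$, then each $f_if_i^*\otimes Y_j$ is supported on $\ell^2(\Gamma_{l+1})$. Therefore
\[
Y=\sum_{l=0}^{n-1}(\id-\mathcal T)^l(\delta\delta^*)
\]
is supported on $\ell^2(\Gamma_{n-1})$. It is Hermitian, $\|Y\|\leq2$, and $\|\delta\delta^*-\mathcal T(Y)\|\leq2^{-n}$. Take $X_\pm=\mathcal T(Y_\pm)$ and diagonalize each of the positive operators $f_if_i^*\otimes(Y_\pm)_j$.
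\end{proof}

\subsection{The correction step}
\begin{proposition}\label{prop:corr}
There is an absolute constant $C_1$ with the following property. Let $b\geq2$ be an integer and $\beta\geq2$. Let $\sA,\sB,\sC$ be systems with the same inputs such that, for every input $x$,
\begin{enumerate}
\item $I-\Delta\in\cK_x(\sA)$ for some $0\leq\Delta\leq I$ with $\tr\Delta\leq b^{-20\log\beta}$;
\item there is a PVM $F_1,\dots,F_b$ with $\tr F_i=1/b$, at least $b/4$ members of which lie below cells of $\sB$;
\item $\sC$ has a signed resolution of size $\beta$.
\end{enumerate}
Then some union $\sD$ of one copy of $\sA$, $C_1$ copies of $\sB$ and one copy of $\sC$ satisfies $I\in\cK_x(\sD)$ for every $x$.
\end{proposition}
\begin{proof}
Put $n=\lceil\log\beta\rceil\leq2\log\beta$, so that $|\Gamma_n|\tr\Delta\leq1$. Place $\sA$ and $\sB$ on the tensor product of their spaces and $\C^D$. Let $\sA'$ be the union of $\sA$ and the copies $V_j\sB V_j^*$, for unitaries $V_1,\dots,V_{400}$ to be chosen. For an input $x$, let $S$ be the set of indices provided by (ii), and define a representation $u$ of $\Gamma$ by
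\[
u(z_j)=V_j\Big(\sum_i\zeta^iF_i\Big)V_j^*,\qquad\text{so that}\qquad u(e_{j,i})=V_jF_iV_j^*.
\]
If the $V_j$ are free Haar unitaries, then $\Delta$ and the $u(z_j)$ are free, and $u(g)$ has trace zero for $g\neq1$. The conjugates $u(g)\Delta u(g)^*$ are then free. By Theorem~\ref{thm:voi}, their sum over $\Gamma_n$ has norm at most $4$. By Theorem~\ref{thm:cm}, we can fix finite-dimensional $V_j$ for which this norm is at most $5$ for all inputs.

Consider the completely positive map on $B(\ell^2(\Gamma_n))$ given by
\[
\Psi(Y)=\sum_{g,h\in\Gamma_n}Y_{g,h}\,u(g)\Delta u(h)^*.
\]
We have $\|\Psi\|=\|\Psi(I)\|\leq5$ and $\Psi(\delta\delta^*)=\Delta$. Viewing $v\in\ell^2(\Gamma_n)$ as an element of $\C\Gamma$, we also have $\Psi(vv^*)=u(v)\Delta u(v)^*$. If $e_{j,i}v=v$, the range of this operator lies in that of $V_jF_iV_j^*$. Lemma~\ref{lem:tree} therefore gives $\Psi(X_\pm)\in\cK_x(\sA')$ and
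\[
I=\big(I-\Delta+\Psi(X_+)\big)-\Psi(X_-)+\Delta',\qquad\|\Psi(X_-)\|\leq15,\quad\|\Delta'\|\leq5/\beta.
\]
By Lemma~\ref{lem:tensor}(i), adjoining a copy of $\sC$ yields a signed resolution of size $26$.

To remove the signs, let $Q=\sum_{i\in S}F_i$. This projection is in $\cK_x(\sB)$ and has trace at least $1/4$. For a sufficiently large absolute constant $s$, Theorems~\ref{thm:voi} and~\ref{thm:cm} give unitaries $W_1,\dots,W_s$, the same for all inputs, such that
\[
T_0=\frac1{s\tr Q}\sum_jW_jQW_j^*\qquad\text{satisfies}\qquad\|T_0-I\|\leq\frac1{51}.
\]
Then $T=\frac{51}{52}T_0$ lies between $\frac{25}{26}I$ and $I$. Lemma~\ref{lem:tensor}(ii) completes the proof, with $C_1=400+s$.
\end{proof}

\section{Two signed resolutions of the identity}\label{sec:signed}
\subsection{A resolution that tolerates erasures}
The following proposition supplies the system $\sC$ in all rounds but the last. Its bases are analogues of Clark's orthonormal bases of reproducing kernels~\cite{Cla}, with the disc replaced by a bordered surface; compare~\cite{Fay}. Taking the monodromy to be an expander makes the coefficients polynomially bounded.

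\begin{proposition}\label{prop:surface}
There is an integer $C_2\geq1$ such that, for every perfect square $b\geq4$, there are $33$ orthonormal bases $(v_{a,i})_{i\in[b]}$ of $\C^b$ with the following property. For every $S\subseteq[b]$ with $|S|\geq b/2$, there are real numbers $w_{a,i}$ such that
\[
\sum_{a=1}^{33}\sum_{i\in S}w_{a,i}\,v_{a,i}v_{a,i}^*=I,\qquad\sum_{a,i}|w_{a,i}|\leq b^{C_2}.
\]
\end{proposition}

We first construct the surface. The expanders of Margulis and of Gabber and Galil~\cite{Mar,GG} provide permutations $\sigma_1,\dots,\sigma_4$ of $[b]$ such that
\begin{equation}\label{eq:gap}
\operatorname{dist}(\eta,\C\mathbf 1)\leq O(1)\sum_j\|\sigma_j\eta-\eta\|\qquad(\eta\in\C^b),
\end{equation}
where $\mathbf 1$ is the all-ones vector. Independently of $b$, fix four distinct points $\zeta_j$ of modulus $1/2$. Fix also piecewise smooth loops $\gamma_j$, based at $1$, that freely generate the fundamental group of the closed unit disc minus these points.

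Take the $b$-sheeted branched cover of the closed disc with monodromy $\sigma_j$ along $\gamma_j$. It is connected by \eqref{eq:gap}. Its double is a compact Riemann surface $X$ with an antiholomorphic involution $\iota$ and a map $\theta:X\to\mathbb P^1$ of degree $b$, such that $\theta\circ\iota=1/\overline\theta$. The involution fixes every point above the unit circle $\T$. The map $\theta$ can ramify only above the eight points $\zeta_j$, $1/\overline{\zeta_j}$, which we call the branch values. Its ramification divisor has the form $\cR=\cR_0+\iota\cR_0$, and $\deg\cR<8b$. As usual, $\cL(\cR)$ denotes the space of meromorphic functions with poles bounded by $\cR$.

Let $\cU$ and $\cU'$ be the open discs about $1$ of radii $1/4$ and $1/8$. The cover is trivial over a neighborhood of $\overline{\cU}$, and we write $p_1(z),\dots,p_b(z)$ for its sheets there. Fix distinct points $\alpha_1,\dots,\alpha_{33}\in\T\cap\cU'$, again independently of $b$.

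\begin{lemma}\label{lem:sample}
Let $h\in\cL(\cR)$ and $h_i=h\circ p_i$. If $|S|\geq b/2$, then
\[
M:=\max_{i\in[b]}\sup_{\cU}|h_i|\leq b^{O(1)}\max_{a\in[33],\,i\in S}|h_i(\alpha_a)|.
\]
\end{lemma}
\begin{proof}
Assume $h\neq0$. We first find a point $z_0$ at which most of the $|h_i|$ are at least $b^{-O(1)}M$.

Let $q$ be the monic polynomial whose roots are the eight branch values. Then $H=h\cdot(q\circ\theta)$ is holomorphic above $\C$ and has poles of order at most $8$ above $\infty$. For an absolute constant $\eps\in(0,1)$ to be chosen, put
\[
\varphi(z)=\log_{e}\sum_{\theta(p)=z}|H(p)|^{2\eps}.
\]
This function is subharmonic on $\C$, and $\varphi(z)-16\eps\ln|z|$ is bounded above near infinity. Hence its Laplacian has total mass at most $32\pi\eps$.

Let $Z$ be the finite set of branch values and images of zeros of $H$. Off $Z$, the local branches $u_i$ of $\eps\ln|H|$ are harmonic. The numbers $\eta_i=e^{u_i-\varphi/2}$ form a unit vector $\eta$, defined up to the order of its entries. Since $\nabla\varphi=2\sum_i\eta_i^2\nabla u_i$, the Laplacian of $\varphi$ equals
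\[
4\sum_i\eta_i^2\,\big|\nabla u_i-\tfrac12\nabla\varphi\big|^2=4\|\nabla\eta\|^2.
\]
Consequently,
\begin{equation}\label{eq:energy}
\int_{\C\setminus Z}\|\nabla\eta\|^2\leq8\pi\eps.
\end{equation}

Fix $0<\rho\leq1/16$ such that the loops $\gamma_j$ stay at distance more than $2\rho$ from the branch values. The function $m(r)=\max_{|z-1|\leq r}\varphi(z)$ is convex in $\ln r$, with slope at most $16$. So $m(1/4)\leq m(\rho)+O(1)$. Choose $z_1$ with $|z_1-1|\leq\rho$ and $\varphi(z_1)=m(\rho)$. Let $z$ be uniform in the disc of radius $\rho$ about $z_1$, which lies in $\cU'$.

By the sub-mean inequality, the nonnegative quantity $m(1/4)-\varphi(z)$ has mean $O(1)$. By \eqref{eq:energy}, Fubini's theorem and Cauchy--Schwarz, the quantity
\[
\sum_j\int_{\gamma_j+z-1}\|\nabla\eta\|\,ds
\]
has mean $O(\sqrt\eps)$. The translated loops almost surely avoid $Z$. Markov's inequality thus gives a point $z_0\in\cU'$ at which these two quantities are $O(1)$ and $O(\sqrt\eps)$, and whose loops avoid $Z$.

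Continuation along $\gamma_j+z_0-1$ permutes the sheets by $\sigma_j$. Hence $\|\sigma_j\eta(z_0)-\eta(z_0)\|=O(\sqrt\eps)$ for all $j$. The entries of $\eta(z_0)$ are positive, so by \eqref{eq:gap} we can fix $\eps$ so small that $\|\eta(z_0)-\mathbf 1/\sqrt b\|\leq1/5$. Then $\eta_i(z_0)^2\geq1/(4b)$ for more than $3b/4$ indices $i$. For these indices,
\[
|H(p_i(z_0))|^{2\eps}\geq\frac{e^{\varphi(z_0)}}{4b}\geq\frac{e^{-O(1)}}{b}\,\max_l\sup_{\cU}|H\circ p_l|^{2\eps}.
\]
Since $|q|$ is bounded above and away from zero on $\cU$, this gives $|h_i(z_0)|\geq b^{-O(1)}M$.

It remains to pass from $z_0$ to a sample point. The function $h$ has fewer than $8b$ zeros, counted with multiplicity. So fewer than $b/4$ of the $h_i$ have more than $32$ zeros in $\cU$. Some $i\in S$ therefore satisfies the lower bound at $z_0$ and has at most $32$ zeros. Write $h_i=MBg$ on $\cU$, where $B$ is the Blaschke product of these zeros and $0<|g|\leq1$. We have $|g(z_0)|\geq b^{-O(1)}$, and Harnack's inequality for $-\ln|g|$ gives $|g|\geq b^{-O(1)}$ throughout $\cU'$. One of the $33$ points $\alpha_a$ is at distance at least $\frac12\min_{a\neq a'}|\alpha_a-\alpha_{a'}|$ from every zero of $B$. At that point $|B|$ is at least a positive absolute constant, which proves the lemma.
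\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:surface}]
By Riemann--Hurwitz, $\deg\cR_0=\operatorname{genus}(X)-1+b$. By Riemann--Roch, $\dim\cL(\cR_0)\geq b$.

For $h\in\cL(\cR)$, the sum $\sum_{\theta(p)=z}h(p)$ is a rational function of $z$. At a point of ramification index $e$, the pole of $h$ has order at most $e-1$. So the sum is $o(|z-\zeta|^{-1})$ near each branch value $\zeta$. It therefore has no poles and is constant.

For $f,g\in\cL(\cR_0)$ we have $f\cdot\overline{g\circ\iota}\in\cL(\cR)$. It follows that
\[
\langle g,f\rangle=\sum_{\theta(p)=\alpha}\overline{g(p)}f(p)
\]
does not depend on $\alpha\in\T$. This form is positive definite, because a nonzero $f$ has finitely many zeros. Evaluation on any fiber above $\T$ is thus an isometry from $\cL(\cR_0)$ into $\C^b$. By the dimension bound it is onto. So the vectors $v_p$ that represent evaluation at the points of such a fiber form an orthonormal basis. Put $v_{a,i}=v_{p_i(\alpha_a)}$.

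Let $Y$ be a Hermitian operator on $\cL(\cR_0)$. Writing $Y$ as a sum of operators $fg^*$ shows that $p\mapsto v_p^*Yv_p$ is the restriction of some $h\in\cL(\cR)$. By Lemma~\ref{lem:sample},
\[
|\Tr Y|=\Big|\sum_ih_i(\alpha_1)\Big|\leq b^{C_2}\max_{a,\,i\in S}|v_{a,i}^*Yv_{a,i}|
\]
for a suitable $C_2$. The Hahn--Banach theorem gives real weights of $\ell^1$-norm at most $b^{C_2}$ such that $\Tr Y=\sum_{a,\,i\in S}w_{a,i}v_{a,i}^*Yv_{a,i}$ for all Hermitian $Y$. This is the required identity.
\end{proof}

\subsection{A resolution from copies of a single projection}
From here to the end of Section~\ref{sec:geo}, $k\geq2$ is a power of two, and $\cE\subseteq M(d,\C)$ is a finite set of projections with $\tr E=1/k$. This suffices for Theorem~\ref{thm:geo}: round $k$ up, and replace each $E$ by a subprojection of $E\otimes I_k$ of rank $d$. Let $\sE$ be the system whose inputs are the $E\in\cE$ and whose only cell at $E$ is $E$ itself.

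\begin{proposition}\label{prop:moves}
Some union of $O(k)$ copies of $\sE$ has a signed resolution of size $O(k^3)$ at every input.
\end{proposition}
\begin{proof}
Let $W_1,W_2$ be unitaries on any space $\cH_0$, and put $\Phi(Y)=\frac12(W_1YW_1^*+W_2YW_2^*)$. We first construct $O(k)$ copies of $\sE$ such that, for every input and every Hermitian $Y$ on $\cH_0$,
\begin{equation}\label{eq:move}
I\otimes(\Phi(Y)-Y)=P-N,\qquad P,N\in\cK_E,\quad\|P\|,\|N\|\leq400k^2\|Y\|.
\end{equation}

Let $K=100k$. Theorems~\ref{thm:voi} and~\ref{thm:cm} give unitaries $V_1,\dots,V_K$ such that $T=\frac1K\sum_lV_lEV_l^*\geq\frac1{2k}I$ for all $E\in\cE$. Put $\pi(E)=\bigoplus_lV_lEV_l^*$. Let $f_1,\dots,f_K$ be the Fourier basis of $\C^K$, and let $\psi_i=f_i\otimes I$. These isometries satisfy $\sum_i\psi_i\psi_i^*=I$ and $\psi_i^*\pi(E)\psi_i=T$. Hence $y_i=\pi(E)\psi_iT^{-1}$ has range in that of $\pi(E)$, and
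\[
\psi_i^*y_i=I,\qquad y_i^*y_i=T^{-1}\leq2kI.
\]
For $i\in[K]$ and $W\in\{\pm I,\pm W_1,\pm W_2\}$, define the unitary
\[
U_{i,W}=\psi_i\psi_i^*\otimes W+(I-\psi_i\psi_i^*)\otimes I.
\]
It does not depend on $E$. So the cells $U_{i,W}(\pi(E)\otimes I)U_{i,W}^*$ define $6K$ copies of $\sE$. The cell indexed by $(i,W)$ supports the Hermitian operator $Y_{i,W}=U_{i,W}(y_iy_i^*\otimes Y)U_{i,W}^*$, whose norm is at most $2k\|Y\|$.

Put $x_i=y_i-\psi_i$. Then $U_{i,W}(y_i\otimes I)=\psi_i\otimes W+x_i\otimes I$, and therefore
\[
\tfrac12(Y_{i,W}+Y_{i,-W})=\psi_i\psi_i^*\otimes WYW^*+x_ix_i^*\otimes Y.
\]
Average this over $W\in\{W_1,W_2\}$, subtract the case $W=I$, and sum over $i$. The result is $I\otimes(\Phi(Y)-Y)$. Splitting every $Y_{i,W}$ into positive and negative parts proves \eqref{eq:move}.

We apply this twice to the traceless operator $A=kE-I$. First let $W_1,W_2$ be the clock and shift matrices on $\C^d$. By strict convexity of the Hilbert--Schmidt norm, a fixed point of $\Phi$ commutes with both and is scalar. So $\id-\Phi$ is invertible on the traceless Hermitian matrices, and $I=kE+\Phi(Y)-Y$ for some $Y$. By \eqref{eq:move}, a union of $6K+1$ copies has signed resolutions of some size $\beta_0$, which may depend on $d$.

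To remove this dependence, choose $n$ with $4k2^{-n/2}\leq1/\beta_0$. For free Haar unitaries $W_1,W_2$, the operator $\Phi^l(E)$ is an average of $2^l$ free conjugates of $E$. Theorems~\ref{thm:voi} and~\ref{thm:cm} thus give $W_1,W_2$ on some $\C^d\otimes\C^D$ with $\|\Phi^l(A)\|\leq4k2^{-l/2}$ for all $l\leq n$ and all inputs. Then $Y=\sum_{l<n}\Phi^l(A)$ has norm at most $14k$, and
\[
I=kE+(\Phi(Y)-Y)-\Phi^n(A).
\]
Use \eqref{eq:move} for the middle term. The last term has norm at most $1/\beta_0$, so Lemma~\ref{lem:tensor}(i) removes it by means of the first resolution. This gives size $O(k^3)$ with $12K+2$ copies.
\end{proof}

\section{Projective measurements below copies of a projection}\label{sec:geo}
We repeatedly use the following projections on $(\C^d)^{\otimes t}$, where $E^{(l)}$ denotes $E$ in the $l$th factor:
\begin{equation}\label{eq:first}
Q_l=E^{(l)}\prod_{l'<l}(I-E^{(l')})\quad(l\in[t]),\qquad L=\prod_{l\leq t}(I-E^{(l)}).
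\end{equation}
They form a PVM, with $\tr Q_l=\frac1k(1-\frac1k)^{l-1}$ and $\tr L\leq e^{-t/k}$.

\subsection{A hierarchy of designs}
\begin{definition}
A \emph{design} of \emph{width} $R$, with a finite set $\Omega$ of \emph{slots}, consists of $R$ PVMs $(F_{a,i})_{i\in\Omega}$ on a common space. We regard it as the system whose inputs are the sets $S\subseteq\Omega$ and whose cells at $S$ are the $F_{a,i}$ with $i\in S$. The set $S$ is \emph{good} if $I\in\cK_S$. The \emph{failure probability} is the probability that $S$ is not good when each slot is included independently with probability $3/4$.
\end{definition}

Supersets of good sets are good, so a larger inclusion probability can only help. Let $\ell_0$ be a sufficiently large absolute integer, and put
\[
\ell_{j+1}=2^{\ell_j},\qquad s_j=2^{\ell_j^3},\qquad f_j=2\exp(-\ell_{j+1}^4/8).
\]
Note that $\sum_jf_js_{j+1}^3<\infty$.

\begin{proposition}\label{prop:hier}
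There are designs $\sA_0,\sA_1,\dots$ with the following properties.
\begin{enumerate}
\item $\sA_j$ has width $O(j+1)$, at most $s_j$ slots, and failure probability at most $f_j$.
\item $\sA_{j+1}$ contains a copy of a direct sum of duplicates of $\sA_j$ with disjoint sets of slots.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\sA_0$ act on $\C$, with $\ell_1^4$ slots and one PVM concentrated on each slot. Every nonempty set is good, so (i) holds for $j=0$.

Given $\sA_j$, put
\[
b=\ell_{j+2}^4=2^{4\ell_{j+1}},\qquad\beta=b^{C_2},\qquad r=b^{1+20\log\beta}=2^{O(\ell_{j+1}^2)}.
\]
For $\ell_0$ large, $rf_j\leq1$ and $rs_j+b\leq s_{j+1}$. Let $\sA$ be the direct sum of $r$ duplicates of $\sA_j$ with disjoint slots. Its $a$th PVM consists of the $a$th PVMs of all summands, so it has the same width as $\sA_j$. Add $b$ new slots. On these, let $\sB$ be the standard basis measurement of $\C^b$, and let $\sC$ consist of the $33$ bases from Proposition~\ref{prop:surface}. Extend every PVM by zero to the slots that it does not use.

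Consider the sets $S$ that contain at least $b/2$ new slots and are good for all but at most $b$ summands. These inputs satisfy the hypotheses of Proposition~\ref{prop:corr}, with $\Delta$ the projection onto the bad summands. Indeed, $\tr\Delta\leq b/r=b^{-20\log\beta}$. The resulting union of copies is a design $\sA_{j+1}$ for which all these sets are good. Its width exceeds that of $\sA_j$ by $C_1+33$, and it satisfies (ii).

By Hoeffding's inequality, fewer than $b/2$ new slots are included with probability at most $e^{-b/8}$. The summands fail independently, so more than $b$ fail with probability at most $(rf_j)^b/b!\leq e^{-b/8}$. The failure probability of $\sA_{j+1}$ is therefore at most $f_{j+1}$.
\end{proof}

\subsection{A POVM that uses few labels on average}
We now realize the slots by tensor copies of $E$. To make the resulting POVM projective, we will need most of the space to involve few of its outcomes.

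\begin{proposition}\label{prop:povm}
There are $R=O(\log^*k)$ and unital $*$-homomorphisms $\pi_{a,c}:M(d,\C)\to B(\cH)$, indexed by $a\in[R]$ and a \emph{label} $c\in[2k]$, with the following property. For every $E\in\cE$ there is a PVM $(\Pi_\Lambda)$, indexed by the nonempty sets $\Lambda\subseteq[2k]$, such that
\begin{enumerate}
\item $\Pi_\Lambda=\sum_{a\in[R],\,c\in\Lambda}\rho_{\Lambda,a,c}$, where $\rho_{\Lambda,a,c}\geq0$ has range in that of $\pi_{a,c}(E)$;
\item $\sum_\Lambda|\Lambda|^3\tr\Pi_\Lambda=O(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\beta\geq2$ be the size bound $O(k^3)$ from Proposition~\ref{prop:moves}. Choose $J=O(\log^*k)$ so large that $s_{J+1}\geq2k$ and $f_J\leq(4k)^{-20\log\beta}$. Let $(F_{a,i})_{i\in\Omega}$ be the PVMs of $\sA_J$.

By Proposition~\ref{prop:hier}(ii), for each $j\leq J$ the identity on the space of $\sA_J$ splits into projections that we call \emph{blocks of level $j$}. Each level refines the next. A block $B$ of level $j$ comes with a duplicate $\Omega_B\subseteq\Omega$ of the slots of $\sA_j$. If $S\subseteq\Omega_B$ is good for $\sA_j$, then $B\in\cK_S(\sA_J)$.

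\emph{Realizing the slots.} Let $\cH'$ be the tensor product of $(\C^d)^{\otimes(\Omega\times[2k])}$ with the space of $\sA_J$. Let $\sA'$ be the union of the copies of $\sE$ given by the unital $*$-homomorphisms
\[
\pi'_{a,c}(Y)=\sum_{i\in\Omega}Y^{(i,c)}\otimes F_{a,i}.
\]
Fix $E$. For $\omega\subseteq\Omega\times[2k]$, let $E_\omega$ be the tensor product with $E$ in the factors in $\omega$ and $I-E$ in the others. Let $S(\omega)$ be the set of slots that occur in $\omega$. Under the distribution $\tr E_\omega$, the slots lie in $S(\omega)$ independently, each with probability at least $1-e^{-2}>3/4$.

An \emph{atom of level $j$} is a projection $E_\omega\otimes B$, where $B$ is a block of level $j$. Call it good if $S(\omega)\cap\Omega_B$ is good for $\sA_j$, and bad otherwise. The bad atoms of level $j$ have total trace at most $f_j$. We have $E_\omega\otimes F_{a,i}\leq\pi'_{a,c}(E)$ whenever $(i,c)\in\omega$. Choosing one such $c$ for each available slot shows that a good atom of level $j$ lies in $\cK_E(\sA')$, using at most $s_j$ labels.

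\emph{An exact POVM.} Apply Proposition~\ref{prop:corr} to $\sA'$ with $b=4k$, taking for $\Delta$ the sum of the bad atoms of level $J$. Take $\sC$ from Proposition~\ref{prop:moves}. Let $\sB$ have cells $E^{(1)},\dots,E^{(k)}$ on $(\C^d)^{\otimes k}\otimes\C^{4k}$. The projections $Q_1,\dots,Q_k$ in \eqref{eq:first} have trace at least $1/(4k)$. So they contain $k$ members of a PVM with $4k$ outcomes of equal trace, as required. We obtain a union $\sD$ of $O(k\log^*k)$ copies of $\sE$, on a space $\cH''$, with $I\in\cK_E(\sD)$ for all $E$.

\emph{Using few labels.} Let $\cH=\cH'\otimes\cH'\otimes\cH''$, with $\sA'$ on each of the first two factors and $\sD$ on the third. The copies in $\sA'$ keep their labels. Repeating some copies in $\sD$ if necessary, we can index all copies by $[R]\times[2k]$, with $R=O(\log^*k)$.

Declare $I$ to be the only atom of level $J+1$, and let level $-1$ have the same atoms as level $0$. For $0\leq j\leq J+1$, a \emph{rectangle of level $j$} is the tensor product of an atom of level $j$, its \emph{long side}, with an atom of level $j-1$, its \emph{short side}, and with $I_{\cH''}$. The long side is in the first factor for even $j$ and in the second for odd $j$. Each rectangle of level $j\leq J$ lies below a unique rectangle of level $j+1$, its parent. The short side of the parent is the long side of the child.

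Mark all rectangles of level $0$, and all other rectangles whose short side is bad. The marked rectangles with no marked ancestor sum to $I$. If such a rectangle has level $j\leq J$, its parent is unmarked and so its long side is good. It then has a decomposition as in (i) with at most $s_j$ labels. If it has level $J+1$, the system $\sD$ gives such a decomposition with at most $2k\leq s_{J+1}$ labels.

Group these rectangles by their sets of labels to obtain the $\Pi_\Lambda$. For $j\geq1$, the marked rectangles of level $j$ have total trace at most $f_{j-1}$. The sum in (ii) is therefore at most $s_0^3+\sum_jf_js_{j+1}^3=O(1)$.
\end{proof}

\subsection{Absorbing the Naimark dilations}
We dilate the POVM on each $\Pi_\Lambda$ into a reservoir that lies below all copies with labels in $\Lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Start from Proposition~\ref{prop:povm}. Enlarge each $\Lambda$ so that its size is the next power of two, and merge equal sets. Then take the direct sum over all permutations of the labels. Now $\tr\Pi_\Lambda$ depends only on $s=|\Lambda|$. So there is an absolute constant $\kappa\geq1$ with
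\begin{equation}\label{eq:demand}
\tr\Pi_\Lambda\leq\frac\kappa{s^3}\binom{2k}s^{-1}.
\end{equation}

We next build the reservoirs. Let $s\leq2k$ be a power of two, and consider an ordered partition of $[2k]$ into sets of size $s$. On $(\C^d)^{\otimes2k}$, give each label in the $l$th set the homomorphism $Y\mapsto Y^{(l)}$. Give the set itself the projection $Q_l$ from \eqref{eq:first}, which has trace at least $1/(16k)$.

Take a direct sum over all $s$ and all such partitions. Choose the multiplicities so that the partitions for a given $s$ occur equally often and make up at least a fraction $1/(2s)$ of the space. This is possible because these fractions sum to less than $1$. We obtain a space $\cH_1$, unital homomorphisms $\nu_c$, and mutually orthogonal projections $M_\Lambda$ with $M_\Lambda\leq\nu_c(E)$ for all $c\in\Lambda$. Moreover,
\begin{equation}\label{eq:supply}
\tr M_\Lambda\geq\frac1{2s}\cdot\frac{2k}s\binom{2k}s^{-1}\cdot\frac1{16k}=\frac1{16s^2}\binom{2k}s^{-1}.
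\end{equation}
Put $M^\perp=I-\sum_\Lambda M_\Lambda$.

Let $t=\lceil k\ln(16\kappa R)\rceil$, and take $Q_1,\dots,Q_t,L$ as in \eqref{eq:first}. On $\cW=\cH_1\otimes(\C^d)^{\otimes t}\otimes\cH$, the following projections form a PVM:
\[
\widetilde M_\Lambda=M_\Lambda\otimes I\otimes I,\qquad N_\Lambda=M^\perp\otimes L\otimes\Pi_\Lambda,\qquad \widetilde Q_l=M^\perp\otimes Q_l\otimes I.
\]
Since $\tr L\leq1/(16\kappa R)$, inequalities \eqref{eq:demand} and \eqref{eq:supply} give $\tr\widetilde M_\Lambda\geq R|\Lambda|\tr N_\Lambda$.

The final space is $\cW\oplus\cW$. The operators $\widetilde\rho_{\Lambda,a,c}=M^\perp\otimes L\otimes\rho_{\Lambda,a,c}$ form a POVM on $\ran N_\Lambda$ with $R|\Lambda|$ outcomes. By Naimark's theorem and the last inequality, it dilates to a PVM $(P_{\Lambda,a,c})$ on $\ran N_\Lambda\oplus\ran\widetilde M_\Lambda$. Any surplus dimensions are given to one of the outcomes.

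The compression of $P_{\Lambda,a,c}$ to $\ran N_\Lambda$ is $\widetilde\rho_{\Lambda,a,c}$, so $P_{\Lambda,a,c}$ annihilates the kernel of that compression. Its range is therefore contained in $\ran\widetilde\rho_{\Lambda,a,c}\oplus\ran\widetilde M_\Lambda$. Hence
\[
\sum_{\Lambda\ni c}P_{\Lambda,a,c}\leq\big(I\otimes I\otimes\pi_{a,c}(E)\big)\oplus\big(\nu_c(E)\otimes I\otimes I\big).
\]
The left side is a projection. The right side is the value at $E$ of a unital $*$-homomorphism that does not depend on $E$.

These $2kR$ projections sum to $\sum_\Lambda N_\Lambda\oplus\widetilde M_\Lambda$. Exchanging the two summands gives $2kR$ more, which sum to $\sum_\Lambda\widetilde M_\Lambda\oplus N_\Lambda$. The remainder is the sum of the $t$ projections $\widetilde Q_l\oplus\widetilde Q_l$, each of which lies below a copy of $E$. In total, $m=4kR+t=O(k\log^*k)$.
\end{proof}

\section{Quantum colorings, asymptotic spectra and Shannon capacities}\label{sec:graphs}
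\subsection{Rounding the projective rank and the tracial rank}
In Theorem~\ref{thm:geo}, $EE'=0$ implies $P_{E,c}P_{E',c}=0$ for every $c$. This gives the finite-dimensional case at once. The tracial case reduces to coordinate projections.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lfloor\xi_f(G)\rfloor+1$. There is a packing $(E_g)$ in a matrix algebra with $\tr E_g\geq1/k$. Applying Theorem~\ref{thm:geo} to it gives a quantum coloring $(P_{E_g,c})$ with $O(k\log^*k)$ colors.

Now let $k=\lfloor\xi_{tr}(G)\rfloor+1$, and take a packing in $(\cA,\tau)$ with $\tau(E_g)=1/\lambda>1/k$. For each $n$, apply Theorem~\ref{thm:geo} to the coordinate projections of the sets $S\subseteq[n]$ with $|S|\geq n/k$. This gives PVMs $(P_{S,c})_{c\in[m]}$ on a space $\cH_n$, with $P_{S,c}P_{S',c}=0$ for disjoint $S,S'$. After adding zero outcomes, $m=O(k\log^*k)$ is the same for all $n$.

Let $E_{g,S}\in\cA^{\otimes n}$ have $E_g$ in the factors in $S$ and $I-E_g$ in the others. In $\cA_n=\cA^{\otimes n}\otimes B(\cH_n)$, with its product trace $\tau_n$, put
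\[
P^{(n)}_{g,c}=\sum_{|S|\geq n/k}E_{g,S}\otimes P_{S,c}.
\]
For fixed $g$, these are mutually orthogonal projections. If $g$ and $g'$ are adjacent, then $E_{g,S}E_{g',S'}=0$ unless $S$ and $S'$ are disjoint. Hence $P^{(n)}_{g,c}P^{(n)}_{g',c}=0$. By the law of large numbers,
\[
\tau_n\Big(\sum_cP^{(n)}_{g,c}\Big)=\Pr\big[\mathrm{Bin}(n,1/\lambda)\geq n/k\big]\longrightarrow1.
\]
Take the quotient of the $C^*$-product $\prod_n\cA_n$ by the ideal of sequences with $\tau_n(x_n^*x_n)\to0$ along a fixed free ultrafilter. This is a unital $C^*$-algebra with a tracial state. The images of the sequences $(P^{(n)}_{g,c})_n$ sum to $I$ for each $g$, and so $\chi_{qc}(G)\leq m$.
\end{proof}

\subsection{The extreme values over the spectra}
\begin{corollary}\label{cor:top}
Every graph $G$ satisfies $\overline\chi_{q,\infty}(G)=\overline\xi_f(G)$ and $\overline\chi_{qc,\infty}(G)=\overline\xi_{tr}(G)$. Thus $\overline\xi_f$ is the largest element of $\bX(\cG,\leq_q)$, and $\overline\xi_{tr}$ is the largest element of $\bX(\cG,\leq_{qc})$.
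\end{corollary}
\begin{proof}
Let $\lambda$ be $\overline\xi_f(G)$ for $t=q$ and $\overline\xi_{tr}(G)$ for $t=qc$. Multiplicativity and Theorem~\ref{thm:main} give
\[
\lambda^n\leq\overline\chi_t(G^{\boxtimes n})\leq C\lambda^n\log^*(\lambda^n).
\]
Take $n$th roots and apply Theorem~\ref{thm:dual}.
\end{proof}

The packing numbers were introduced as upper bounds on the quantum independence numbers. We conclude by showing that they are lower bounds on the corresponding capacities.

\begin{corollary}
Every graph $G$ satisfies $\alpha_p(G)\leq\Theta_q(G)$ and $\alpha_{tr}(G)\leq\Theta_{qc}(G)$. Consequently,
\[
\Theta_q(G)=\lim_{n\to\infty}\alpha_p(G^{\boxtimes n})^{1/n},\qquad\Theta_{qc}(G)=\lim_{n\to\infty}\alpha_{tr}(G^{\boxtimes n})^{1/n}.
\]
\end{corollary}
\begin{proof}
We treat the commuting case; the other proof is identical. Let $\phi\in\bX(\cG,\leq_{qc})$. For any graph $H$, the diagonal of $H\boxtimes\overline H$ is an independent set. Corollary~\ref{cor:top} therefore gives
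\begin{equation}\label{eq:diag}
|V(H)|\leq\phi(H)\phi(\overline H)\leq\phi(H)\,\xi_{tr}(H).
\end{equation}

Take a packing of $G$ of value $\alpha>0$. Its $n$th tensor power is a packing of $G^{\boxtimes n}$ of value $\alpha^n$. Divide the vertices of $G^{\boxtimes n}$ into classes according to how often each vertex of $G$ occurs. There are at most $(n+1)^{|V(G)|}$ classes, and the trace is constant on each. So some class $T$, with trace $\mu$, satisfies $\mu|T|\geq\alpha^n(n+1)^{-|V(G)|}$.

The subgraph $H$ induced on $T$ has $\xi_{tr}(H)\leq1/\mu$ and $\phi(H)\leq\phi(G)^n$. By \eqref{eq:diag}, $\mu|T|\leq\phi(G)^n$. Letting $n\to\infty$ gives $\alpha\leq\phi(G)$, and Theorem~\ref{thm:dual} gives $\alpha_{tr}(G)\leq\Theta_{qc}(G)$. Applying this to the powers of $G$ yields
\[
\alpha_{qc}(G^{\boxtimes n})\leq\alpha_{tr}(G^{\boxtimes n})\leq\Theta_{qc}(G)^n,
\]
and the formula follows.
\end{proof}

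\begin{thebibliography}{AMR+19}
\bibitem[AMR+19]{AMR} A.~Atserias, L.~Man\v{c}inska, D.~E. Roberson, R.~\v{S}\'amal, S.~Severini and A.~Varvitsiotis. Quantum and non-signalling graph isomorphisms. \emph{J. Combin. Theory Ser. B}, 136:289--328, 2019.

\bibitem[Cia25]{Cia} L.~Ciardo. On the quantum chromatic gap. arXiv:2503.23207, 2025.

\bibitem[Cla72]{Cla} D.~N. Clark. One dimensional perturbations of restricted shifts. \emph{J. Analyse Math.}, 25:169--191, 1972.

\bibitem[CM14]{ColM} B.~Collins and C.~Male. The strong asymptotic freeness of Haar and deterministic matrices. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 47(1):147--163, 2014.

\bibitem[CM26]{CiaM} L.~Ciardo and A.~Mottet. On the quantum chromatic gap II. arXiv:2610.40571, 2026.

\bibitem[CMN+07]{CMN} P.~J. Cameron, A.~Montanaro, M.~W. Newman, S.~Severini and A.~Winter. On the quantum chromatic number of a graph. \emph{Electron. J. Combin.}, 14(1):R81, 2007.

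\bibitem[Fay73]{Fay} J.~D. Fay. \emph{Theta Functions on Riemann Surfaces}. Lecture Notes in Mathematics 352, Springer, 1973.

\bibitem[GG81]{GG} O.~Gabber and Z.~Galil. Explicit constructions of linear-sized superconcentrators. \emph{J. Comput. System Sci.}, 22(3):407--420, 1981.

\bibitem[GGL21]{GGL} L.~Gao, S.~Gribling and Y.~Li. On a tracial version of Haemers bound. arXiv:2107.02567, 2021.

\bibitem[KL26]{KL} S.~Kundu and O.~Lalonde. Near-optimal entanglement-communication tradeoffs for remote state preparation. arXiv:2602.09428, 2026.

\bibitem[Lal26]{Lal} O.~Lalonde. Quantum colorings of spheres. arXiv:2606.10872, 2026.

\bibitem[Lov75]{Lov75} L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Math.}, 13(4):383--390, 1975.

\bibitem[Lov78]{Lov78} L.~Lov\'asz. Kneser's conjecture, chromatic number, and homotopy. \emph{J. Combin. Theory Ser. A}, 25(3):319--324, 1978.

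\bibitem[Lov79]{Lov79} L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory}, 25(1):1--7, 1979.

\bibitem[LZ21]{LZ} Y.~Li and J.~Zuiddam. Quantum asymptotic spectra of graphs and non-commutative graphs, and quantum Shannon capacities. \emph{IEEE Trans. Inform. Theory}, 67(1):416--432, 2021.

\bibitem[Mar73]{Mar} G.~A. Margulis. Explicit constructions of concentrators. \emph{Problemy Peredachi Informatsii}, 9(4):71--80, 1973.

\bibitem[MD26]{MD} N.~Mghirbi and S.~Douglas. The Lov\'asz number is not alone: a continuum of R\'enyi points in the entanglement-assisted spectrum of graphs. arXiv:2610.20775, 2026.

\bibitem[MR16]{MR} L.~Man\v{c}inska and D.~E. Roberson. Quantum homomorphisms. \emph{J. Combin. Theory Ser. B}, 118:228--267, 2016.

\bibitem[Pow75]{Pow} R.~T. Powers. Simplicity of the $C^*$-algebra associated with the free group on two generators. \emph{Duke Math. J.}, 42(1):151--156, 1975.

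\bibitem[PSS+16]{PSS} V.~I. Paulsen, S.~Severini, D.~Stahlke, I.~G. Todorov and A.~Winter. Estimating quantum chromatic numbers. \emph{J. Funct. Anal.}, 270(6):2188--2222, 2016.

\bibitem[Rob13]{Rob} D.~E. Roberson. \emph{Variations on a Theme: Graph Homomorphisms}. PhD thesis, University of Waterloo, 2013.

\bibitem[Voi86]{Voi} D.~Voiculescu. Addition of certain non-commuting random variables. \emph{J. Funct. Anal.}, 66(3):323--346, 1986.

\bibitem[Zui19]{Zui} J.~Zuiddam. The asymptotic spectrum of graphs and the Shannon capacity. \emph{Combinatorica}, 39:1173--1184, 2019.
\end{thebibliography}

\end{document}
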